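# When Do External Risk Scores Improve the Cox Model? A Sharp Criterion and Safe Integration under Population Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Summary.** A published risk score can sharpen a Cox model fitted to a small cohort from another population. Wang et al. (2023) proposed the CoxKL estimator for this purpose. Their main theorem states that, in fixed dimension, some range of integration weights always lowers an asymptotic approximation to the mean squared error (MSE). At fixed heterogeneity, however, the predicted gain is no larger than the terms this approximation omits. We determine the change in the actual MSE for linear or black-box scores, any bounded heterogeneity, and a number of covariates $p$ up to order $n/\log n$. The sign of one explicit quantity decides whether CoxKL can help. It is positive within a fixed heterogeneity radius, where a closed-form weight attains nearly the best gain when $p$ is large. Outside that radius it can be negative, in every dimension. We then give a different, fully data-driven estimator whose MSE in large samples is strictly below that of the internal estimator at every bounded level of heterogeneity, for $3\le p\le n^{1/4}$.

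**Key words:** Data integration; Diverging dimension; Negative transfer; Partial likelihood; Second-order risk.

## 1. Introduction

Cohorts from under-represented populations are often too small to support an accurate survival model. A risk score from a larger population may be available, for example a polygenic hazard score, but usually without a baseline hazard or individual records. Borrowing from it reduces variance and adds bias, and the analyst needs to know which effect is larger.

The CoxKL method of Wang et al. (2023) penalizes the log-partial likelihood by $\eta$ times a Kullback–Leibler (KL) discrepancy from the external score. Their Theorem 1 treats fixed $p$ and a linear score. It asserts that a range of $\eta>0$ lowers the asymptotic MSE whatever the heterogeneity, and it gives an optimal weight in terms of the unknown coefficients. Hector and Martin (2024) have a related oracle-weight guarantee for generalized linear models. Other survival methods include the transfer estimator of Li, Shen and Ning (2023) and the Bayesian KL method of Jeon et al. (2026), whose efficiency theorem assumes that the sources share a model.

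Data-driven guarantees usually rest on the shrinkage of James and Stein (1961). Exact results for normal estimators include Green and Strawderman (1991), Han et al. (2024), and Wang and Lin (2026), who also consider asymptotically normal estimators. Jing et al. (2026) treat multiple sources. Hansen (2016) and Dempsey and Taylor (2025) compare limiting risks under heterogeneity of order $n^{-1/2}$.

A first-order normal approximation cannot settle the question when the populations differ by a fixed amount. The gain is then of order $p^2/n^2$. The bias of the partial likelihood estimator and the randomness of the risk sets contribute at the same order. We keep these terms and obtain four results:

1. A formula for the change in actual MSE, which gives the beneficial range of weights and the best weight, for black-box scores and $p\log n\le cn$ (Theorem 1).
2. An example in every dimension where CoxKL increases the MSE, so the unrestricted conclusion of Wang et al. does not carry over to the actual MSE (Proposition 1).
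3. A closed-form CoxKL weight that lowers the MSE within a heterogeneity radius independent of $n$ and $p$ (Theorem 2).
4. A data-driven estimator that lowers the MSE at every bounded level of heterogeneity (Theorem 3).

Sections 2 and 3 describe the model and the estimators. Section 4 states the theory, Section 5 gives the example, and Section 6 discusses limitations. The remaining proofs are in the Supporting Information at the end.

## 2. Notation and Model Setup

### 2.1 Internal Cox model

We observe follow-up times, event indicators and covariates $(X_i,\delta_i,Z_i)$, $i\le n$, with $Z_i\in\mathbb R^p$. The hazard is $\lambda_0(t)e^{Z^\top\beta_0}$, with cumulative baseline $\Lambda_0$. Put $Y(t)=1(X\ge t)$, $N(t)=\delta1(X\le t)$ and $dM=dN-Ye^{Z^\top\beta_0}d\Lambda_0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

Let $Z_{(k)}$ belong to the subject failing at the $k$th failure time $t_k$. Let $\bar Z(t;\beta)$ be the mean of the $Z_i$ with weights $Y_i(t)e^{Z_i^\top\beta}$, and set
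$$\mu(\beta)=\sum_k\bar Z(t_k;\beta),\qquad H(\beta)=\nabla\mu(\beta),\qquad U=\sum_kZ_{(k)}-\mu(\beta_0).$$
The internal estimator $\hat\beta$ solves $\mu(\beta)=\sum_kZ_{(k)}$.

Since $\hat\beta$ can fail to exist, its MSE needs a convention (compare Durot and Musta, 2019). For any estimator $\beta'$ we use
$$R(\beta')=E\min\{|\beta'-\beta_0|^2,1\},$$
with loss 1 if $\beta'$ is undefined. This is a finite-sample expectation, and the cap is far above the typical loss $p/n$.

### 2.2 External score

The external score is a fixed function $r(Z)$, possibly nonlinear. We measure heterogeneity by
$$\rho^2=\operatorname{Var}\{r(Z)-Z^\top\beta_0\}.$$
For a published coefficient vector $\tilde\beta$, put $\Delta=\beta_0-\tilde\beta$. Let $\tilde Z(t)$ be the mean of the $Z_i$ with weights $Y_i(t)e^{r(Z_i)}$, and define the observable vector $\tilde U=\sum_k\{Z_{(k)}-\tilde Z(t_k)\}$.

## 3. Proposed Methods

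### 3.1 The CoxKL path

Put $w=\eta/(1+\eta)\in[0,1]$. By Proposition 1 of Wang et al. (2023), the CoxKL estimator $\hat\beta_w$ solves
$$\mu(\beta)=\sum_kZ_{(k)}-w\tilde U.\tag{1}$$
We write $R(w)=R(\hat\beta_w)$ and $b_w=\hat\beta_w-\beta_0$. The choice $w=0$ gives $\hat\beta$.

### 3.2 A closed-form weight

With $\hat h=H(\hat\beta)/n$ and $\hat V=\hat h^{-1}$, let
$$\hat w=\frac{(\operatorname{tr}\hat V-2\|\hat V\|)_+}{\max\{n^{-1}|\hat V\tilde U|^2,\ \operatorname{tr}\hat V\}}.\tag{2}$$
The numerator is the shrinkage constant of Bock (1975).

### 3.3 Integration under large heterogeneity

Given $\tilde\beta$ and $p\ge3$, put $\gamma=(\log n)^{1/3}$ and $\chi(u)=\gamma u-\gamma^{-1}\log(1+n^{1/10}u)$. Define
$$\check\beta=\hat\beta-e^{p\chi(|\hat\beta-\tilde\beta|)}\,
\frac{(p-2)\,\hat h(\hat\beta-\tilde\beta)}{\max\{n|\hat h(\hat\beta-\tilde\beta)|^2,\ \operatorname{tr}\hat h\}}.\tag{3}$$

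*Remark 1.* Without the exponential factor, (3) is a normal-theory rule of the type in Berger (1976). At a fixed distance from $\tilde\beta$ the factor is small, but its logarithm rises steeply. Samples that err away from $\tilde\beta$ are therefore pulled back more than samples that err toward it. This effect outweighs the unknown bias of $\hat\beta$. Improving risk through such a differential inequality is an idea from second-order admissibility (Ghosh and Sinha, 1981).

## 4. Theoretical Properties

Let $s(t)=E\{Y(t)e^{Z^\top\beta_0}\}$. Let $e(t)$ and $\Sigma(t)$ be the population mean and covariance of $Z$ under the weight $Y(t)e^{Z^\top\beta_0}$. Define $\tilde s$ and $\tilde e$ in the same way with $r(Z)$ replacing $Z^\top\beta_0$. Integrals run over $[0,\tau]$. Put
$$h=\int\Sigma s\,d\Lambda_0,\qquad V=h^{-1},\qquad v=V\int(\tilde e-e)s\,d\Lambda_0.$$
The vector $v$ is the direction in which CoxKL initially moves the estimate. Define the centered variables
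$$\psi=\int(Z-e)\,dM,\qquad
\tilde\psi=\int(Z-\tilde e)\Big\{dN-Ye^{r(Z)}\frac{s}{\tilde s}\,d\Lambda_0\Big\}+hv,$$
$$Q=\int\Sigma\,dM+\int Ye^{Z^\top\beta_0}(Z-e)^{\otimes2}d\Lambda_0-h.$$
Here $\operatorname{Var}\psi=h$, and $\tilde\psi$ is a score residual as in Lin and Wei (1989). Define also the trilinear form
$$\kappa(x,y,z)=E\int Ye^{Z^\top\beta_0}\,\{x^\top(Z-e)\}\{y^\top(Z-e)\}\{z^\top(Z-e)\}\,d\Lambda_0.$$
The MSE of CoxKL is governed by two numbers:
$$\Gamma=E\Big\{\psi^\top V^2(\tilde\psi+Qv)+v^\top VQV\psi+\kappa(V^2\psi,V\psi,v)+\tfrac12\kappa(V\psi,V\psi,Vv)\Big\},\tag{4}$$
$$D=n|v|^2+E|V\tilde\psi|^2.$$

We assume the following for a constant $B\ge1$. Everything else may vary with $n$.

- **(C1)** Subjects are independent and identically distributed, with independent censoring given $Z$. Also $X\le\tau$, $P(X=\tau)\ge1/B$ and $\Lambda_0(\tau)\le B$.
- **(C2)** Each coordinate of $Z$ is bounded by $B$ in absolute value, and $E\exp\{(u^\top Z)^2/B^2\}\le2$ for unit vectors $u$.
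- **(C3)** $|Z^\top\beta_0|\le B$ and $|r(Z)|\le B$ almost surely.
- **(C4)** The smallest eigenvalue of $h$ is at least $1/B$.

For fixed $p$ and a linear score, these are the usual conditions for Cox regression with bounded covariates. No sparsity is assumed.

The two lemmas concern sequences of models and numbers $\ell\ge\log n$ with $(p+\ell)\ell/n\to0$. Put
$$\theta=\sqrt n\,v,\qquad L=\{(p+\ell)n/\ell\}^{1/4},\qquad \bar w=\min(1,L/|\theta|).$$

**Lemma 1.** *Under (C1)–(C4), for large $n$ there is an event $\mathcal E$ of probability at least $1-e^{-10\ell}$ on which (1) has a unique solution for every $w\le\bar w$. On $\mathcal E$, uniformly in these $w$,*
$$|b_w|\le C(|U|+w|\tilde U|)/n=o(1),\qquad \max_i|Z_i^\top b_w|=o(1).$$

The second bound permits Taylor expansion even when $p$ far exceeds $\sqrt n$.

Write $W=O_*(a_n)$ if $\|W1_{\mathcal E}\|_{L^q}=O(a_n)$ for every fixed $q$, and define $o_*$ likewise. A circle denotes a normalized sum, as in $Q^\circ=n^{-1/2}\sum_iQ_i$. Let $\xi=V\psi^\circ$, which has mean zero and covariance $V$.

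**Lemma 2.** *Under (C1)–(C4), given any fixed number of deterministic vectors $y$, the event $\mathcal E$ can be chosen so that the following hold.*

*(i) $\sqrt n\,b_0=\xi+o_*(\sqrt p)$. Also $\|\hat h-h\|$ is $o(1)$ on $\mathcal E$ and is $O_*(p/\sqrt n)$.*

*(ii) We have*
$$ny^\top b_0=y^\top VU-y^\top VQ^\circ\xi-\tfrac12\kappa(\xi,\xi,Vy)+o_*(p|y|).$$
*Moreover $y^\top(\sqrt n\,b_0-\xi)=O_*(p|y|/\sqrt n)$ and $(\hat h-h)y=O_*(|y|\sqrt{p/n})$.*

*(iii) Uniformly in $w\le\bar w$, $\sqrt n(b_w-b_0)=-wx_w$, where $x_0=\hat V\tilde U/\sqrt n$, $|x_w|\asymp|\tilde U|/\sqrt n$, and*
$$x_w=-\theta+V\{\tilde\psi^\circ+Q^\circ v+\kappa(\cdot,\xi,v)\}+o_*(\sqrt p)+O(w|v||x_w|).$$

Part (ii) is a growing-dimension bias expansion in the tradition of Cox and Snell (1968). Together with part (iii), it leads to the main result.

**Theorem 1.** *Assume (C1)–(C4). There is $C=C(B)$, and for each $\alpha\in(0,1)$ there is $c=c(B,\alpha)>0$, such that the following hold whenever $n\ge2$, $p\log n\le cn$ and $n^{-8}\le w\le1$.*

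*(a) If $w^2n|v|^2\le Cp$, then*
$$\big|\,n\{R(0)-R(w)\}-(2w\Gamma-w^2D)\,\big|\le\alpha(wp+w^2D).\tag{5}$$
*Otherwise $R(w)>R(0)$.*

*(b) Suppose $\Gamma\ge\alpha p$. Then $R(w)<R(0)$ for $w\le(2-\alpha)\Gamma/D$, and $R(w)>R(0)$ for $w\ge(2+\alpha)\Gamma/D$. The weight $w^*=\min(1,\Gamma/D)$ attains at least $1-\alpha$ times the largest reduction achieved by any constant weight.*

*(c) If $\Gamma\le-\alpha p$, then $R(w)>R(0)$.*

*(d) $|\Gamma-\operatorname{tr}V|+|D-n|v|^2-\operatorname{tr}V|\le C\rho p$.*

Thus, apart from the boundary case $\Gamma=o(p)$ and negligible weights, CoxKL can help exactly when $\Gamma>0$. By (d), this holds whenever $\rho$ is below a constant depending only on $B$.

As $\rho\to0$, the best reduction is asymptotic to
$$\frac{(\operatorname{tr}V)^2}{n(\operatorname{tr}V+n|v|^2)},\tag{6}$$
and is attained asymptotically by $\eta=\operatorname{tr}V/(n|v|^2)$. In our notation the weight of Wang et al. is $\operatorname{tr}V/(2n|v|^2-\operatorname{tr}V)$. It corresponds to the variance factor $(1+\eta)^{-1}$ in their Lemma 2, whereas (5) gives $(1+\eta)^{-2}$.

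The next theorem removes the dependence of the weight on unknown quantities.

**Theorem 2.** *Assume (C1)–(C4) and $a=\operatorname{tr}V-2\|V\|\ge1/B$. For each $\alpha\in(0,1)$ there is $c=c(B,\alpha)>0$ such that, if $n\ge2$, $p\log n\le cn$ and $\rho\le c$, then*
$$R(\hat\beta)-R(\hat\beta_{\hat w})\ge\frac{(1-\alpha)a^2}{n(\operatorname{tr}V+n|v|^2)}.$$

Since $a/\operatorname{tr}V=1-O(1/p)$, the weight (2) recovers nearly all of (6) when $p$ is large. The estimator (3) needs no smallness assumption on the heterogeneity.

**Theorem 3.** *Assume (C1)–(C4), omitting the bound on $r$. For each $\alpha\in(0,1)$ there is $n_0(B,\alpha)$ such that, for $n\ge n_0$, $3\le p\le n^{1/4}$ and every $\tilde\beta$ with $|\Delta|\le B$,*
$$R(\hat\beta)-R(\check\beta)\ge(1-\alpha)\,e^{p\chi(|\Delta|)}\frac{(p-2)^2}{n(\operatorname{tr}h+n|h\Delta|^2)}>0.$$

The constant $B$ is arbitrary, and the estimator does not use it. When $n|\Delta|^2=O(p)$, the exponential factor tends to one and $\check\beta$ removes a fixed fraction of the MSE.

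## 5. Example: Negative Transfer in Every Dimension

Let $G$ indicate a subgroup of prevalence $0.1$, and let $\varepsilon_2,\dots,\varepsilon_p$ be independent symmetric signs, independent of $G$. Take
$$Z=\big((G-0.1)/0.3,\ \sqrt{10}\,G\varepsilon_2,\dots,\sqrt{10}\,G\varepsilon_p\big)^\top,\qquad r(Z)=-G\log11.$$
Let $\beta_0=0$ and $\lambda_0=1$, with censoring only at $\tau=0.2$. The external score is linear up to an irrelevant constant, and it wrongly treats the subgroup as protected. Conditions (C1)–(C4) hold with $B$ independent of $p$.

**Proposition 1.** *In this model $\Gamma\le-0.05p$. Hence, when $p\log n/n$ is small enough, every $w\in[n^{-8},1]$ gives $R(w)>R(0)$.*

*Proof.* Here $EZ=0$, $\operatorname{Var}Z=I$, and $(X,\delta)$ is independent of $Z$. Put $f=E\delta$, $\nu=E(X\mid\delta=1)\le0.2$ and $M=\delta-X$. Then $h=fI$, $EM=0$, $E(M\delta)=f(1-\nu)$ and $E(MX)=-f\nu$.

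Tilting by $e^r$ changes the prevalence to $0.01$. The tilted mean of $Z$ is $v=(-0.3,0,\dots,0)^\top$, and the tilted covariance $\tilde\Sigma$ has trace $0.11+0.1(p-1)$. Furthermore,
$$\psi=ZM,\qquad \tilde\psi=(Z-v)\{\delta-Xe^r/Ee^r\}+fv,\qquad Q=(M-f)I+XZZ^\top.$$
With $J=E(|Z|^2Z^\top v)=-0.8-0.9(p-1)$, formula (4) gives
$$f\Gamma=(1-\nu)p+\nu\operatorname{tr}\tilde\Sigma+(3/2-2\nu)J\le(0.71\nu-0.2)p\le-0.05p.$$
Since $f\le1$, Theorem 1(c) applies. ∎

## 6. Discussion

The usual bias–variance argument says that a little borrowing always helps, because variance falls linearly in $w$ while squared bias grows quadratically. In the Cox model the linear coefficient is $\Gamma$ rather than $\operatorname{tr}V$, and it can have either sign.

The results have several limits. The constants $c$ and $n_0$ are not explicit, and $n_0$ may be very large because $\gamma$ grows slowly. At fixed $\Delta\ne0$, the gain guaranteed by Theorem 3 is tiny, so its role there is to exclude harm. That theorem also needs a coefficient vector and $p\le n^{1/4}$. We have not studied the LASSO version of CoxKL or run numerical experiments.

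## Supporting Information: Proofs

### S1. Preliminary bounds

If a theorem failed for every $c$ or $n_0$, there would be a sequence of counterexamples with $p\log n/n\to0$, and with $\rho\to0$ for Theorem 2. It therefore suffices to argue along such sequences, passing to subsequences when convenient. We take $\ell=\log n$ except in S6, and put $\bar p=p+\ell$. Implicit constants depend only on $B$ and the moment order.

By Hölder's inequality, $O_*$ and $o_*$ bounds can be multiplied. Restricting a variable to $\mathcal E$ changes its mean by at most $n^{-5}$ times its $L^2$ norm. The complement of $\mathcal E$ contributes at most $ne^{-10\ell}$ to $nR$.

The conditions give $s,\tilde s\asymp1$ and bound the norms of $e,\tilde e,\Sigma,h,V,v$ and $\kappa$. They also give
$$|\psi|+|\tilde\psi|\lesssim\sqrt p,\qquad |y^\top\psi|+|Qy|/\sqrt p\lesssim|y|+|y^\top Z|.$$
For $q\ge2$, the $L^q$ norm of a Euclidean martingale started at zero is at most $q-1$ times that of its root quadratic variation (Burkholder, 1988). Hence, in every $L^q$,
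$$|\xi|+|\tilde\psi^\circ|=O(\sqrt p),\qquad y^\top\xi=O(|y|),\qquad |Q^\circ y|=O(\sqrt p|y|).$$

Let $P_n$ be the empirical measure. Let $f$ be a scalar, vector or symmetric-matrix function of one observation. Suppose $f$, $u^\top f$ or $u^\top fu$, respectively, has bounded sub-exponential norm for unit $u$. Then
$$\Big\|\sup_t\|(P_n-P)\{Y(t)f\}\|\Big\|_{L^q}\lesssim\sqrt{(p+q)/n},\qquad1\le q\le n.\tag{7}$$
To see this, fix $u$ and symmetrize. Given the data, sums over risk sets are partial sums in the order of the $X_i$. Lévy's and Bernstein's inequalities then give the bound $C(\sqrt{q/n}+q/n)$. Apply it with exponent $p+q$ on a $1/4$-net of size $9^p$.

We let $\mathcal E$ be the event on which:

- **(E1)** At least $n/(2B)$ subjects have $X_i=\tau$.
- **(E2)** The supremum in (7) is at most $C\sqrt{\bar p/n}$ for the finitely many $f$ used below.
- **(E3)** $|Z_i^\top z|\le C\sqrt\ell\,|z|$ for all $i$, where $z$ ranges over $v$, the given vectors $y$, their images under $V$, and the $O(n^4)$ vectors independent of subject $i$ defined in S2.

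Hoeffding's inequality, (7) with $q\asymp\ell$, and (C2) give $P(\mathcal E^c)\le e^{-10\ell}$ for large $C$.

Let $\Sigma_n(t)$ be the empirical risk-set covariance at $\beta_0$, and let $\bar N=P_nN$. On (E1), the deviations $\bar Z(\cdot;\beta_0)-e$, $\tilde Z-\tilde e$ and $\Sigma_n-\Sigma$ are controlled by (7). Off (E1), an event of probability at most $e^{-cn}$, they are $O(p)$ if empty-set averages are set to zero. Their suprema are therefore $O(\sqrt{p/n})$ in every $L^q$. The identities
$$\tilde U/n+hv=(P_n-P)[\delta\{Z-\tilde e(X)\}]-\int(\tilde Z-\tilde e)\,d\bar N,$$
$$H(\beta_0)/n-h=(P_n-P)\{\delta\Sigma(X)\}+\int(\Sigma_n-\Sigma)\,d\bar N$$
show that both left sides are $O(\sqrt{\bar p/n})$ on $\mathcal E$ and are $O_*(\sqrt{p/n})$. The same holds for $U/n$, by taking $r=Z^\top\beta_0$.

Now write $d\bar N=d\bar M+s_nd\Lambda_0$, where $\bar M=P_nM$ and $s_n,\tilde s_n$ are the empirical versions of $s,\tilde s$. By Burkholder's inequality, the integrals of $\tilde Z-\tilde e$ and $(\Sigma_n-\Sigma)y/|y|$ against $d\bar M$ are $O_*(\sqrt p/n)$. In the remaining integrals use
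$$(\tilde Z-\tilde e)s_n=(s/\tilde s)P_n\{Ye^r(Z-\tilde e)\}+O_*(p/n),$$
$$\Sigma_ns_n=P_n\{Ye^{Z^\top\beta_0}(Z-e)^{\otimes2}\}+O_*(p/n).$$
This gives
$$\tilde U/n+hv=\tilde\psi^\circ/\sqrt n+O_*(p/n),\qquad U/n=\psi^\circ/\sqrt n+O_*(p/n),\tag{8}$$
$$\{H(\beta_0)/n-h\}y=Q^\circ y/\sqrt n+O_*(p|y|/n).\tag{9}$$

### S2. Proof of Lemma 1

We use a leave-one-out argument, a technique developed for regression by El Karoui et al. (2013).

Put $\|b\|_Z=\max_i|Z_i^\top b|$. Moving from $\beta_0$ to $\beta_0+b$ multiplies each risk-set probability by a factor between $e^{-2\|b\|_Z}$ and $e^{2\|b\|_Z}$. A variance is a minimum of mean squared deviations, so
$$e^{-2\|b\|_Z}H(\beta_0)\preceq H(\beta_0+b)\preceq e^{2\|b\|_Z}H(\beta_0).\tag{10}$$
On $\mathcal E$, $\mu$ is therefore injective and locally invertible. For $x\in[0,1]\times[0,\bar w]$ consider
$$\mu(\beta_0+b)-\mu(\beta_0)=x_1U-x_2\tilde U.\tag{11}$$
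For each $x'$ in an $n^{-2}$-grid of this rectangle, let $b^{(i)}(x')$ solve (11) computed without subject $i$. Set it to zero if there is no unique solution. These are the vectors used in (E3).

Suppose $b$ solves (11) and $\|b\|_Z\le1/2$. By (10),
$$|b|\lesssim(|U|+x_2|\tilde U|)/n\lesssim L/\sqrt n.$$
In the region $\|\cdot\|_Z\le1$, all risk-set probabilities are $O(1/n)$. Deleting subject $i$ removes at most one failure. It changes every other risk-set mean by $O(\sqrt p/n)$ and every covariance by $O(p/n)$. Thus $\mu$, $U$ and $\tilde U$ change by $O(\sqrt p)$, and the Hessian remains at least $cnI$.

At the nearest grid point $x'$, the vector $b$ consequently solves the deleted equation up to an error $O(\sqrt p)$. A ball of radius $C\sqrt p/n$ about $b$ stays in the region, because $|Z_j|\lesssim\sqrt p$ and $p/n\to0$. Strong convexity on this ball gives $|b^{(i)}(x')-b|\lesssim\sqrt p/n$. By (E3),
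$$|Z_i^\top b|\lesssim L\sqrt{\ell/n}+p/n=o(1)\quad\text{for every }i.$$

Start from $b=0$ at $x=0$ and continue the solution along any ray in the rectangle. The last bound keeps it away from the boundary of the compact set $\{\|b\|_Z\le1/2\}$. It therefore extends over the whole ray. Taking $x=(1,w)$ proves the lemma. ∎

### S3. Proof of Lemma 2

Fix a sequence $\epsilon_n\to0$. We claim that, uniformly over $\|b\|_Z\le\epsilon_n$ and for the deterministic vectors in (E3),
$$\{H(\beta_0+b)/n-h\}y=Q^\circ y/\sqrt n+\kappa(\cdot,b,y)+|y|\{o(|b|)+O_*(p/n)\}.\tag{12}$$

Take $|y|=|u|=1$. The derivative of $u^\top H(\beta_0+tb)y$ in $t$ is the sum over failures of the mixed third central moment of $u^\top Z$, $b^\top Z$ and $y^\top Z$.

Apply (7) to $e^{Z^\top\beta_0}(y^\top Z)ZZ^\top$ and $|y^\top Z|ZZ^\top$, after truncating $y^\top Z$ at $C\sqrt\ell$ and dividing by $\sqrt\ell$. The truncation is inactive on (E3) and changes population moments by $o(1)$. The resulting deviations are $O(\sqrt{\ell\bar p/n})=o(1)$.

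Hence, uniformly in $u$, $b/|b|$ and the risk set, the required raw moments at $\beta_0$ are within $o(1)$ of their population values. The corresponding absolute moments are bounded. Moving to $\beta_0+tb$ multiplies the weights by $1+o(1)$, so it changes these moments by $o(1)$. Finally, (7) replaces the average over failure times by its expectation. The derivative divided by $n$ is thus $\kappa(u,b,y)+o(|b|)$. Integrating and using (9) proves (12).

Let $\bar h$ be the average of $H/n$ between $\beta_0$ and $\hat\beta$, so that $\bar hb_0=U/n$. Lemma 1 and (10) show that $\bar h$ and $\hat h$ equal $h+o(1)$. With (8), this gives the expansion in (i). The last bound in (i) follows from (10) and $\|b_0\|_Z\lesssim\sqrt p|b_0|$.

For (ii), write $ny^\top b_0=y^\top VU-nb_0^\top(\bar h-h)Vy$ and average (12) along the segment. The other two bounds follow from (8) and (12).

For (iii), let $\bar h_w=h+o(1)$ be the average of $H/n$ between $\hat\beta$ and $\hat\beta_w$. Equation (1) gives $x_w=\bar h_w^{-1}\tilde U/\sqrt n$, so
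$$x_w+\theta=\bar h_w^{-1}\{\tilde U/\sqrt n+h\theta+(\bar h_w-h)\theta\}.$$
Insert (8) and (12). Every $b$ on this segment satisfies $\sqrt n|b-b_0|\le w|x_w|$, which gives the stated remainder. ∎

### S4. Proof of Theorem 1

Put $m^2=p+|\theta|^2$, and first suppose $w^2|\theta|^2\le C_1p$ for a constant $C_1$. Then $w\le\bar w$, $w|v|=o(1)$ and $|x_w|=O_*(m)$. On $\mathcal E$ the cap on the loss is inactive, and
$$n(|b_0|^2-|b_w|^2)=2w\sqrt n\,b_0^\top x_w-w^2|x_w|^2.$$
By Lemma 2,
$$\begin{aligned}\sqrt n\,b_0^\top x_w={}&-v^\top VU+v^\top VQ^\circ\xi+\tfrac12\kappa(\xi,\xi,Vv)\\&+\xi^\top V(\tilde\psi^\circ+Q^\circ v)+\kappa(V\xi,\xi,v)+o_*(p)+O_*(w\sqrt p\,|v|m).\end{aligned}$$
We have $EU=0$. The other explicit terms are bilinear in normalized sums of independent centered variables, and their total mean is $\Gamma$. Also $\sqrt p\,|v|m\le m^2\sqrt{p/n}=o(m^2)$.

Similarly $x_w=-\theta+V\tilde\psi^\circ+o_*(m)$, so $E(|x_w|^21_{\mathcal E})=D+o(m^2)$. Since $w^2m^2\le wp+w^2D$, we obtain, uniformly in these $w$,
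$$n\{R(0)-R(w)\}=2w\Gamma-w^2D+o(wp+w^2D)+O(n^{-9}).\tag{13}$$
This proves (5).

Next let $w>w_1=\sqrt{C_1p}/|\theta|$. Monotonicity of $\mu$ and (1) show that $\tilde U^\top(b_0-b_w)$ is nondecreasing in $w$ wherever the solution exists. Comparing with $w_1$ gives, on $\mathcal E$,
$$\sqrt n|b_w-b_0|\ge cw_1|\tilde U|/\sqrt n\ge c'\sqrt{C_1p}-O_*(\sqrt p).$$
The constants here do not depend on $C_1$, and the loss is 1 if no solution exists. For large $C_1$, Markov's inequality gives $nR(w)\ge2\operatorname{tr}V$. Since $nR(0)=\operatorname{tr}V+o(p)$, part (a) follows.

For (d), shift $r$ so that $r-Z^\top\beta_0$ has mean zero. Cauchy–Schwarz gives $|\tilde s-s|+|\tilde e-e|+|v|\lesssim\rho$. Moreover,
$$\psi-\tilde\psi=\int(\tilde e-e)\,dM+\int Y\Big(e^r\frac{s}{\tilde s}-e^{Z^\top\beta_0}\Big)(Z-\tilde e)\,d\Lambda_0-hv,$$
so $E|\psi-\tilde\psi|^2\lesssim\rho^2p$. Each term of (4) containing $Q$ or $\kappa$ is $O(p|v|)$, and $E|V\psi|^2=\operatorname{tr}V$. This proves (d), and also $|\Gamma|\lesssim p$.

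Part (c) and the sign statements in (b) now follow from (a) and (13). Indeed, $w\le\min(1,3\Gamma/D)$ implies $w^2|\theta|^2\le3\Gamma$, which is within the range of (13) for large $C_1$. On this interval the error in (13) is $o(w^*p)$, while the quadratic has maximum at least $w^*\Gamma\ge\alpha w^*p$, attained at $w^*$. Larger weights give a negative gain. This completes (b). ∎

### S5. A Stein inequality and the proof of Theorem 2

In this lemma $\theta$ is any deterministic vector for which $\sigma=|\theta|/\sqrt n$ is bounded, and $m^2=p+|\theta|^2$. For $A=I$ or $A=h$, put
$$a=\operatorname{tr}(VA)-2\|VA\|,\qquad t=\operatorname{tr}(AVA),\qquad S_0=t+|A\theta|^2,\qquad F_0=a/S_0.$$
Let $\hat a,\hat t$ be the same quantities computed from $\hat h$.

**Lemma 3.** *Suppose $a\ge1/B$. Let $\hat y$ and $\hat z$ each equal $A(\xi-\theta)+O_*(\sigma\sqrt p)+o_*(\sqrt p)$. Put $\hat F=\hat a/\max(|\hat y|^2,\hat t)$ and $\hat G=2\hat F\sqrt n\,b_0^\top\hat z-\hat F^2|\hat z|^2$. Then*
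$$E(\hat G1_{\mathcal E})\ge\{1-C\sigma-o(1)\}\,aF_0.$$
*Also $\hat F=O_*(F_0)$ and $\hat G=-2\hat F\xi^\top A\theta+O_*(pF_0)$.*

*Proof.* The eigenvalue bounds give $a\asymp t\asymp p$ and $S_0\asymp m^2$. Define
$$S=|A(\xi-\theta)|^2,\qquad F=a/\max(S,t),\qquad G=2F\xi^\top A(\xi-\theta)-F^2S.$$

*Reduction to $G$.* Since $m^2\lesssim\max(S,t)(1+|\xi|^2/p)$, we have $1/\max(S,t)=O_*(m^{-2})$. The same argument applies to the denominator of $\hat F$. Therefore
$$|\hat F-F|/F_0\le O_*(1)\{|\hat y-A(\xi-\theta)|/m+\|\hat h-h\|\}.$$
By Lemma 2(i), this ratio is $o_*(1)$, and its product with $|\theta|$ is $O_*(\sigma p)+o_*(p)$. Lemma 2(i)–(ii) also gives
$$\sqrt n\,b_0^\top\hat z=\xi^\top A(\xi-\theta)+O_*(\sigma p)+o_*(p),\qquad|\hat z|^2=S+o_*(m^2).$$
As $\xi^\top A\theta=O_*(|\theta|)$, it follows that $\hat G-G=F_0\{O_*(\sigma p)+o_*(p)\}$. These bounds also prove the last sentence of the lemma. It remains to show $EG\ge\{1-o(1)\}aF_0$.

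*Case 1: $m$ is bounded.* Along a subsequence $p$ is constant and $V,\theta$ converge. The central limit theorem and the moment bounds reduce the claim to Gaussian $\xi$. Stein's identity $E\,\xi^\top g(\xi)=E\operatorname{tr}\{V\nabla g(\xi)\}$ (Stein, 1981) gives $EG\ge Eg_0(S)$, where
$$g_0(S)=a^2/S\quad(S\ge t),\qquad g_0(S)=2a^2/t-a^2S/t^2\quad(S<t).$$
This function is convex and $ES=S_0\ge t$. Jensen's inequality gives $EG\ge a^2/S_0$.

*Case 2: $m\to\infty$.* Write
$$S-S_0=-2\theta^\top A^2\xi+(|A\xi|^2-t).$$
The last term is $O_*(p)$ and has variance $O(p+p^2/n)$. It is therefore $o_*(p)$ if $p\to\infty$. Whether or not $p$ is bounded, $F/F_0=1+o_*(1)$. Using $E\xi=0$,
$$EG=F_0\{2\operatorname{tr}(VA)-a+o(p)\}-2E\{(F-F_0)\xi^\top A\theta\}.$$
If $p\to\infty$, the last term is bounded in size by $CF_0|\theta|\{|\theta|+o(p)\}/m^2=o(pF_0)$.

If $p$ is bounded, then $F/F_0-1=2\theta^\top A^2\xi/S_0+o_*(1/m)$. The last term then equals
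$$-4F_0\,\theta^\top A^2VA\theta/S_0+o(F_0)\ge-4F_0\|VA\|-o(F_0).$$
In both cases $EG\ge F_0\{a-o(p)\}$. ∎

*Proof of Theorem 2.* Take $A=I$ and $\theta=\sqrt n\,v$, so that $\sigma\lesssim\rho\to0$. On $\mathcal E$ we have $\hat a>0$, $\hat w|x_0|\lesssim\sqrt p$ and $|\theta|\lesssim|x_0|+\sqrt{\bar p}$. Since $L/\sqrt{\bar p}\to\infty$, it follows that $\hat w\le\bar w$.

By S4, $\tilde\psi^\circ-\psi^\circ$ has $L^2$ norm $o(\sqrt p)$. Interpolation with its higher moments makes it $o_*(\sqrt p)$. Lemma 2(iii) now shows that $\hat y=x_0$ and $\hat z=x_{\hat w}$ satisfy the assumptions of Lemma 3. Here $\hat F=\hat w$ and $\hat G=n(|b_0|^2-|b_{\hat w}|^2)$. The contribution of $\mathcal E^c$ is negligible because $aF_0\gtrsim1/n$. ∎

### S6. Proof of Theorem 3

Take $\ell=p\log n$, which is allowed because $p\le n^{1/4}$. We need Lemmas 1 and 2 only for $\hat\beta$, so apply them with $r=Z^\top\beta_0$. In Lemma 3 take
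$$A=h,\qquad\theta=-\sqrt n\,\Delta,\qquad\hat y=\hat z=\hat h(\sqrt n\,b_0-\theta).$$
Its assumptions hold by Lemma 2, with $a=p-2$, $t=\operatorname{tr}h$ and $\sigma=|\Delta|$. Put $\hat\sigma=|\hat\beta-\tilde\beta|$.

The function $\chi$ is convex, with $\chi(0)=0$ and $\chi(B+1)<0$ for large $n$. On $(0,B+1]$ we then have
$$-\log n\le\chi\le0,\quad|\chi'|\lesssim n^{1/10},\quad0\le\chi''(u)\le u^{-2},\quad\gamma u-\gamma^{-1}\le u\chi'(u)\le\gamma u.\tag{14}$$
On $\mathcal E$ the exponential factor in (3) is at most one, and the cap on the loss is inactive. Hence
$$n\{R(\hat\beta)-R(\check\beta)\}\ge e^{p\chi(\sigma)}E\{(1+\epsilon)\hat G1_{\mathcal E}\}-ne^{-10\ell},\tag{15}$$
where $\epsilon=e^{p\{\chi(\hat\sigma)-\chi(\sigma)\}}-1$. The final term is negligible, since $e^{p\chi(\sigma)}\ge e^{-\ell}$ and $aF_0\gtrsim1/n$.

The exponent in $\epsilon$ is $O(pn^{1/10}|b_0|)$, which is $o(1)$ on $\mathcal E$. Thus $\epsilon=O_*(n^{-1/40})$. By Lemma 3,
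$$E\{(1+\epsilon)\hat G1_{\mathcal E}\}\ge\{1-C\sigma-o(1)\}aF_0-2E(\epsilon\hat F\xi^\top h\theta\,1_{\mathcal E}).\tag{16}$$
If $|\theta|\le n^{1/50}p$, then $\sigma\to0$ and the last term is $o(pF_0)$. This proves the theorem in that case.

Suppose now that $|\theta|>n^{1/50}p$. For every vector $z$,
$$0\le|\theta-z|-|\theta|+\theta^\top z/|\theta|\le|z|^2/(2|\theta|).$$
Taking $z=\sqrt n\,b_0$ and using Lemma 2(ii) gives
$$\sqrt n(\hat\sigma-\sigma)=-\theta^\top\xi/|\theta|+O_*(n^{-1/50}).$$
On $\mathcal E$ we have $\hat\sigma/\sigma\to1$. Taylor's theorem and (14) yield
$$\begin{aligned}|\theta|\epsilon&=p\sigma\chi'(\sigma)\sqrt n(\hat\sigma-\sigma)+O_*(p/|\theta|+p^2n^{-3/10})\\&=-p\sigma\chi'(\sigma)\,\theta^\top\xi/|\theta|+o_*(p).\end{aligned}$$
Also $\hat F/F_0=1+O_*(n^{-1/50})$, because $\hat y+h\theta=O_*(\sqrt p)$. Finally, $E\{(\theta^\top\xi)(\xi^\top h\theta)\}=\theta^\top Vh\theta=|\theta|^2$. The last term of (16) is therefore
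$$2pF_0\{\sigma\chi'(\sigma)+o(1)\}\ge2pF_0\{\gamma\sigma-o(1)\}.$$
Since $\gamma\to\infty$, this absorbs the adverse term $C\sigma aF_0$. The right side of (16) is at least $\{1-o(1)\}a^2/S_0$, and (15) completes the proof. ∎
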